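\documentclass[final,leqno]{siamltex}
\usepackage{amsfonts,amsmath}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{The value of a constrained Dynkin game as a function of the Poisson intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the value of a Dynkin game with Poisson
intervention times can depend on the intensity $\lambda$. We work in
the model of Liang and Sun, with a Brownian filtration, a positive
discount rate, and ordered payoffs that are bounded (or square
integrable, if the horizon is bounded). A function is the value of
such a game if and only if it has the form
$c+\lambda\int(k-\lambda)^+\nu(dk)$, where $\nu$ is a finite signed
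measure on $(0,\infty)$ with $|\nu|((a,\infty))=O(a^{-2})$.
Necessity rests on a scale-invariant bound for the second derivative
in $\lambda$, whose constant does not depend on the horizon.
Sufficiency is proved by an explicit construction. We also find the
exact subclass obtained from continuous payoffs that are compatible
with the terminal payoff.
\end{abstract}

\begin{keywords}
constrained Dynkin game, penalized BSDE, Poisson intensity, bounded
variation, inverse problem.
\end{keywords}

\begin{AMS} 60G40, 91A05, 60H10, 26A45. \end{AMS}

\section{Introduction}
In a Dynkin game \cite{Dynkin,Neveu}, a maximizer picks a stopping
time $\tau$ and a minimizer picks a stopping time $\sigma$. The
former receives $L_\tau$ if $\tau\le\sigma$, and $U_\sigma$
otherwise. Liang and Sun \cite{LS} introduced the \emph{constrained}
game, in which both times must be arrivals of one independent Poisson
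process. Its intensity $\lambda$ measures liquidity. For $L\le U$,
they showed that the value is given by the backward stochastic
differential equation (BSDE) in which both obstacles are penalized at
rate $\lambda$.

If only one player can stop, she gains from liquidity, and the value
is monotone in $\lambda$. In the game, an additional arrival serves
both players, and the value may move either way. This leads to the
question of the present paper: \emph{which functions of $\lambda$ are
values of constrained Dynkin games?} We call the function
$\lambda\mapsto v(\lambda)$ the \emph{profile} of the game.

The value is an infimum of suprema, and each arrival can add a kink
of either sign. One might therefore expect no uniform regularity
beyond a Lipschitz bound. For a parameter that enters the payoffs
linearly, this is indeed what happens (see section \ref{sec:ex}). Our
first main result, Theorem \ref{thm:est}, shows that the intensity is
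different. Under the standing assumption of \cite{LS}, $v''$ is a
measure and
\[
\Lambda\,|v''|\big((\tfrac23\Lambda,\Lambda)\big)\le 45K
\qquad\text{for all }\Lambda>0,
\]
where $K$ is the size of the payoffs. No path regularity is needed,
and the horizon $T$ does not enter the constant. By comparison,
Gronwall's inequality gives a bound that grows exponentially in
$\lambda T$. The idea of the proof is that an arrival which increases
the variation of $v'$ also decreases the variation of $v$, unless it
acts by an affine contraction. A suitable sum of the two variations
therefore stays bounded.

Our second main result, Theorem \ref{thm:char}, is that this
estimate, boundedness and a condition at $\lambda=0$ are the only
restrictions. The profiles are exactly the functions
\begin{equation}\label{rep}
g(\lambda)=g(0)+\lambda\int_{(0,\infty)}(k-\lambda)^+\,\nu(dk),
\qquad\lambda\ge0,
\end{equation}
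with $\nu$ a finite signed measure such that
$|\nu|((a,\infty))=O(a^{-2})$. Each of them is attained, for all
$\lambda$ simultaneously, by a game with bounded payoffs and any
prescribed constant horizon. Theorem \ref{thm:cont} gives the
corresponding characterization when $L,U$ are continuous and enclose
the terminal payoff. This is the setting in which $v(\lambda)$ tends
to the value of the standard Dynkin game.

Optimal stopping at Poisson times goes back to Dupuis and Wang
\cite{DW}, and its link with penalized BSDEs to Liang \cite{Liang}.
Games with separate Poisson processes are treated in \cite{LS2,HLW}.
Work on the role of $\lambda$ has concentrated on the limit
$\lambda\to\infty$. See \cite{CK} and \cite[sections 4 and 7]{LS} for
games, Lange and Ralph \cite{LR} for one player with irregular
rewards, and Lee and Park \cite{LP} for an $O(1/\lambda)$
penalization error under structural assumptions on Markovian
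obstacles. Hobson \cite{Hobson} studies the shape of the one-player
value as a function of the state. We know of no earlier uniform
second-order estimate in $\lambda$ for the game, and of no
description of its profiles.

The closest result in spirit is due to Lehrer, Solan and Solan
\cite{LSS}. They characterize the values of finite Markov decision
processes as functions of the discount factor, in terms of maxima of
rational functions. On the analytic side, the fact that one
truncation preserves bounded variation of the derivative is due to
Savar\'e \cite{Savare}; see also \cite{ST}. Here we need a bound that
survives arbitrarily many truncations, each applied with a
probability that depends on the variable.

Section 2 sets up the model and states the results, with examples.
The estimate is proved in section 3 and the characterization in
section 4. Section 5 deals with continuous payoffs.

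\section{Profiles of constrained Dynkin games}
Let $\mathbb F$ be the augmented filtration of a $d$-dimensional
Brownian motion $W$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Fix
$r>0$. A \emph{game} consists of a finite $\mathbb F$-stopping time
$T$, an $\mathcal F_T$-measurable random variable $\xi$, and
$\mathbb F$-progressively measurable processes $f,L,U$. The players
observe $W$ and an independent Poisson process of intensity
$\lambda$. They choose stopping times $\sigma,\tau$ among its arrival
times $T_1,T_2,\dots$ to minimize and maximize, respectively, the
expectation of
\[
\int_0^{\sigma\wedge\tau\wedge T}e^{-rs}f_s\,ds
+e^{-rT}\xi\1_{\{\sigma\wedge\tau\ge T\}}
+e^{-r\tau}L_\tau\1_{\{\tau<T,\,\tau\le\sigma\}}
+e^{-r\sigma}U_\sigma\1_{\{\sigma<T,\,\sigma<\tau\}}.
\]
Set $X=|\xi|\vee\sup_{t\le T}\max\{|f_t|/r,|L_t|,|U_t|\}$ and
$K=\E[X^2]^{1/2}$. The first assumption below is the standing
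assumption of \cite{LS}. The second is the one added there for the
limit $\lambda\to\infty$.

\begin{assumption}\label{A1}
$L\le U$ on $[0,T]$. Either $X$ is bounded, or $T$ is bounded and
$K<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
$L$ and $U$ are continuous on $[0,T]$, and $L_T\le\xi\le U_T$.
\end{assumption}

Put $G_t(x)=(L_t-x)^+-(x-U_t)^+$. We use the following result.

\begin{proposition}[{\cite[Proposition 2.2 and Theorem 2.3]{LS}}]
Under Assumption \ref{A1}, for each $\lambda>0$ the BSDE
\[
V^\lambda_{t\wedge T}=\xi+\int_{t\wedge T}^T
\big[f_s+\lambda G_s(V^\lambda_s)-rV^\lambda_s\big]ds
-\int_{t\wedge T}^TZ^\lambda_s\,dW_s
\]
has a unique solution such that $V^\lambda$ is continuous,
$\E\int_0^{t\wedge T}|Z^\lambda_s|^2ds<\infty$ for all $t$, and
$\sup_{t\le T}|V_t^\lambda|$ is square integrable (bounded, if $T$ is
unbounded). The game has the value $v(\lambda)=V^\lambda_0$.
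\end{proposition}

For $\lambda=0$ nobody can stop. Accordingly, we set
$V^0_t=\E_t[e^{-r(T-t)}\xi+\int_t^Te^{-r(s-t)}f_sds]$ and
$v(0)=V_0^0$.

\subsection{Main results}
Let $\TV(\psi)$ denote the total mass of the distributional
derivative of $\psi$ on $\mathbb R$. For $J=[a,b]$ with $0\le a<b$
and a Lipschitz function $g$ on $J$, put
\[
N_J(g)=\TV(g'\1_J),\qquad \|g\|_J=\sup_J|g|+b\,N_J(g).
\]
If $g$ is not Lipschitz, put $N_J(g)=\infty$. When $N_J(g)$ is
finite, it equals $|g'(a+)|+|g''|((a,b))+|g'(b-)|$, and
$|g'|\le N_J(g)/2$. The extent to which $V^\lambda$ violates the
obstacles is measured by
\[
\Delta(\lambda)=\E\Big[\sup_{t\le T}e^{-rt}
\dist\big(V^\lambda_t,[L_t,U_t]\big)\Big].
\]

\begin{theorem}\label{thm:est}
Under Assumption \ref{A1}, $|v|\le K$ and, for every $\Lambda>0$,
\[
\Lambda\,N_{[2\Lambda/3,\Lambda]}(v)\le15\,\Delta(\Lambda)\le45K.
\]
\end{theorem}

Let $\cV$ be the space of functions of the form (\ref{rep}), where
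$\nu$ is a finite signed measure with $|\nu|((a,\infty))=O(a^{-2})$
as $a\to\infty$. Let $\cV_c$ be the subspace on which, for some
$\kappa\in\mathbb R$,
\[
\big|\nu(dk)-2\kappa k^{-3}dk\big|\big((a,\infty)\big)=o(a^{-2}).
\]
In that case $g(\infty)=g(0)+\kappa$.

\begin{theorem}\label{thm:char}
Fix a constant $\bar T>0$. For $g:[0,\infty)\to\mathbb R$, the
following are equivalent:

(i) $g$ is the profile of a game satisfying Assumption \ref{A1};

(ii) $g\in\cV$;

(iii) $g$ is the profile of a game with $T=\bar T$, $f=0$, $L\le U$,
and $L,U,\xi$ bounded.
\end{theorem}

\begin{theorem}\label{thm:cont}
Theorem \ref{thm:char} remains true if Assumption \ref{A2} is added
to (i) and (iii), and $\cV$ is replaced by $\cV_c$ in (ii).
\end{theorem}

\subsection{Examples}\label{sec:ex}
Membership of $\cV$ and $\cV_c$ is easily tested with Lemma
\ref{lem:norm} below.

(i) \emph{Kinks.} Every profile is locally a difference of convex
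functions. It is thus differentiable outside a countable set, and
twice differentiable almost everywhere. Any countable set
$\{k_n\}\subset(0,\infty)$ is the exact set of kinks of a game with
continuous payoffs: take $\nu=\sum_n2^{-n}(1+k_n)^{-3}\delta_{k_n}$.

(ii) \emph{Oscillations.} The function
$(1+\lambda)^{-\alpha}\sin\lambda$ is a profile if and only if
$\alpha\ge2$. Under Assumption \ref{A2} the condition becomes
$\alpha>2$. Slow oscillations are much less restricted. With
$x=\log(1+\lambda)$, the function $\sin x$ lies in $\cV$, and
$(1+x)^{-1}\sin x$ lies in $\cV_c$. So even with continuous payoffs
the value may have infinite variation and cross its limit infinitely
often.

(iii) \emph{Path-dependent options.} Consider the Israeli Russian and
integral options of \cite[section 2.2]{LS} on a geometric Brownian
motion, with $f=0$ and $\xi=L_T$. Their payoffs have square
integrable $\alpha$-H\"older norms for all $\alpha\in(0,1/2)$.
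Theorem \ref{thm:est} and Proposition \ref{prop:limit} give
$|v'(\lambda\pm)|+|v''|((\lambda,\infty))=O(\lambda^{-1-\alpha})$.

(iv) \emph{Other parameters.} Let $\phi:[0,2]\to[-1,1]$ be
$1$-Lipschitz, and let $\theta\in[0,1]$. Take $T=2$, $f=\xi=0$ and
$\lambda=n$. On $[m/n,(m+1)/n)$, let $e^{-rt}(L_t,U_t)$ equal
$(\phi(t)+t-\theta,\,3)$ for even $m$ and $(-3,\,\phi(t)-t+\theta)$
for odd $m$. Suppose the maximizer stops at the first arrival after
$\theta$ in an even interval. If the game ends at $t<2$, she receives
at least $\phi(\theta)-2(t-\theta)^+$. The minimizer has a symmetric
strategy, so the value tends to $\phi(\theta)$ as $n\to\infty$. The
payoffs are affine in $\theta$ and bounded uniformly in $n$, while
$\phi''$ need not be a measure. Hence Theorem \ref{thm:est} has no
analogue for the parameter $\theta$.

\section{Proof of Theorem \ref{thm:est}}
We begin with some facts about $N_J$. If $\psi$ has bounded variation
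and support in $J$, $B$ is an interval and $g$ is Lipschitz, then
\begin{equation}\label{tv}
\TV(\psi\1_B)\le\TV(\psi),\qquad
\TV(g\psi)\le\sup_J|g|\,\TV(\psi)+\int_J|g'\psi|.
\end{equation}
In the first inequality, the jumps created at the ends of $B$ are
bounded by the variation of $\psi$ on the two sides of $B$. The
second is the product rule.

Piecewise linear functions are always continuous, with finitely many
pieces. For such a function $q$, let $J_i$ be the maximal open
intervals on which it is strictly monotone, and let
$\psi_i=q'\1_{J_i}$. Two of the $\psi_i$ with adjacent supports have
opposite signs, so
\begin{equation}\label{split}
N_J(q)=\sum_i\TV(\psi_i).
\end{equation}
For $\ell\le u$, each set $B_i=\{p\in J_i:\ell\le q(p)\le u\}$ is an
interval, possibly empty. We write $\cI$ for linear interpolation on
a finite grid in $J$ that contains both endpoints.

Part (ii) of the next lemma is F. Riesz's classical description of
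integrals of functions of bounded variation. Part (iii) is a
one-dimensional form of the truncation estimate of \cite{Savare}.

\begin{lemma}\label{lem:basic}
(i) $\|gh\|_J\le\|g\|_J\|h\|_J$, and the identity function has norm
$3b$.

(ii) $N_J(g)=\sup_{\cI}N_J(\cI g)$ for every function $g$.
Consequently, $N_J$ and $\|\cdot\|_J$ are lower semicontinuous under
pointwise convergence and obey Minkowski's integral inequality.

(iii) If $G(x)=(\ell-x)^+-(x-u)^+$ with $\ell\le u$, then
$\|G\circ g\|_J\le|G(0)|+2\|g\|_J$.
\end{lemma}
\begin{proof}
(i) By (\ref{tv}),
$N_J(gh)\le\sup|g|\,N_J(h)+\sup|h|\,N_J(g)+\frac b2N_J(g)N_J(h)$.

(ii) On a grid $(p_i)$, the slopes of $\cI g$ are
$\int_0^1g'(p_{i-1}+\theta(p_i-p_{i-1}))\,d\theta$. This gives
$N_J(\cI g)\le N_J(g)$. If the supremum is finite, then $g$ is
Lipschitz and $\cI g\to g$ uniformly as the mesh vanishes. The
reverse inequality follows, since $\TV$ is lower semicontinuous under
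convergence of distributions.

(iii) Clearly $|G\circ g|\le|G(0)|+|g|$. By (ii) and the identity
$\cI(G\circ g)=\cI(G\circ\cI g)$, we may take $g$ piecewise linear.
Then $(G\circ g)'=\sum_i(\psi_i\1_{B_i}-\psi_i)$, and
(\ref{tv})--(\ref{split}) give $N_J(G\circ g)\le2N_J(g)$.
\end{proof}

The key step is the following lemma. It describes a single arrival
that is retained with probability $p$. Let $I=[2/3,1]$, $N=N_I$, and
\[
D(q)=\int_I|q'|,\qquad H(q)=N(q)+12D(q).
\]

\begin{lemma}\label{lem:key}
Let $G$ be as in Lemma \ref{lem:basic}(iii), let $q$ be piecewise
linear on $I$, and put $(Sq)(p)=q(p)+p\,G(q(p))$. Then
\[
H(Sq)\le\max\big\{H(q),\,15\,|G(q(1))|\big\}.
\]
\end{lemma}
\begin{proof}
Let $\gamma=G\circ q$ and $A=\{p\in I:\gamma(p)\ne0\}$. Almost
everywhere,
\[
\gamma'=-q'\1_A,\qquad(Sq)'=(1-p\1_A)\,q'+\gamma.
\]

\noindent\emph{Step 1.} Suppose $\gamma$ has a zero in $I$, and put
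$m=\int_A|q'|=\int_I|\gamma'|$. Then $|\gamma|\le m$ and
$|\gamma(2/3)|+|\gamma(1)|\le m$. It follows that
\begin{equation}\label{gain}
D(Sq)\le D(q)-\tfrac23m+\tfrac13m,\qquad\TV(\gamma\1_I)\le2m.
\end{equation}
On $J_i$ we have
\[
1-p\1_A(p)=\int_0^1\1_{E_\theta}(p)\,d\theta,\qquad
E_\theta=B_i\cup\{p\in J_i:p<\theta\}.
\]
If $\theta\notin J_i\cap A$, then $E_\theta$ is an interval, so
$\TV(\psi_i\1_{E_\theta})\le\TV(\psi_i)$. If $\theta\in J_i\cap A$ is
a continuity point of $\psi_i$, then (\ref{tv}) gives
\[
\TV(\psi_i\1_{E_\theta})\le\TV(\psi_i\1_{(-\infty,\theta)})
+\TV(\psi_i\1_{[\theta,\infty)})=\TV(\psi_i)+2|\psi_i(\theta)|.
\]
Integrating in $\theta$ and summing over $i$ with (\ref{split}), we
obtain $\TV((1-p\1_A)q'\1_I)\le N(q)+2m$. Together with (\ref{gain}),
this yields $N(Sq)\le N(q)+4m$ and $12D(Sq)\le12D(q)-4m$. Hence
$H(Sq)\le H(q)$.

\noindent\emph{Step 2.} Suppose $A=I$, and put
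$\gamma_1=|\gamma(1)|$. Since $|\gamma(p)|\le\gamma_1+\int_p^1|q'|$,
\[
D(Sq)\le\int_I(1-p)|q'|+\frac{\gamma_1}3+\int_I(p-\tfrac23)|q'|
=\frac{D(q)+\gamma_1}3.
\]
Moreover, $\TV(\gamma\1_I)\le2D(q)+2\gamma_1$, and
$\TV((1-p)q'\1_I)\le N(q)/3+D(q)$ by (\ref{tv}). Therefore
\[
H(Sq)\le\tfrac13N(q)+7D(q)+6\gamma_1
\le\tfrac7{12}H(q)+\tfrac5{12}\cdot15\gamma_1,
\]
which proves the lemma.
\end{proof}

To apply the lemma, we absorb the discounting and the running payoff.
For $\phi=L,U,V^\lambda$, put
$\tilde\phi_t=\int_0^te^{-rs}f_sds+e^{-rt}\phi_t$, and define
$\tilde\xi$ in the same way at $t=T$. Then $\tilde L$, $\tilde U$ and
$\tilde\xi$ are bounded in absolute value by $X$. Write
$Q^\lambda=\tilde V^\lambda$ and
$\tilde G_t(x)=(\tilde L_t-x)^+-(x-\tilde U_t)^+$. On $[0,T]$,
\begin{equation}\label{Q}
dQ^\lambda_t=-\lambda\tilde G_t(Q^\lambda_t)\,dt
+e^{-rt}Z^\lambda_t\,dW_t,\qquad Q^\lambda_T=\tilde\xi.
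\end{equation}
We use the standard device of uniformization, and regard each
intensity $\lambda\le\Lambda$ as a thinning of $\Lambda$. It\^o's
formula for $e^{-\Lambda t}Q^\lambda_t$ and dominated convergence
give, on $\{t\le T\}$,
\begin{equation}\label{unif}
Q^\lambda_t=\E_t\Big[e^{-\Lambda(T-t)}\tilde\xi
+\int_t^T\Lambda e^{-\Lambda(s-t)}
\Big(Q^\lambda_s+\frac\lambda\Lambda\tilde G_s(Q^\lambda_s)\Big)ds\Big].
\end{equation}
For $\Lambda=\lambda$, the term in parentheses lies in
$[\tilde L_s,\tilde U_s]$. Hence $|Q_t^\lambda|\le\E_tX$, and
$|v|\le K$. Doob's inequality then gives
$\Delta(\lambda)=\E[\sup_{t\le T}|\tilde G_t(Q^\lambda_t)|]\le3K$.

Now fix $\Lambda$ and a grid in $I$. Let $q_t$ be the interpolant of
$p\mapsto Q_t^{p\Lambda}$, and let $S_t$ be the map of Lemma
\ref{lem:key} for $G=\tilde G_t$. At the grid points, (\ref{unif})
says that
\[
q_t=\E_t\Big[e^{-\Lambda(T-t)}\tilde\xi
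+\int_t^T\Lambda e^{-\Lambda(s-t)}\,\cI(S_sq_s)\,ds\Big].
\]
This is an identity in a finite-dimensional space, on which $H$ is a
seminorm that vanishes on constants. Define
\[
M_t=15\,\E_t\Big[\sup_{s\le T}|\tilde G_s(Q_s^\Lambda)|\Big],\qquad
Y_t=(H(q_t)-M_t)^+\1_{\{t\le T\}}.
\]
Interpolation does not increase $H$, so Lemma \ref{lem:key} gives
$H(\cI(S_sq_s))\le M_s+Y_s$ on $\{s\le T\}$. Since $M$ is a
nonnegative martingale, Jensen's inequality yields
\[
Y_t\le\E_t\int_t^\infty\Lambda e^{-\Lambda(s-t)}Y_s\,ds.
\]
The function $y(t)=\E Y_t$ is at most a grid-dependent multiple of
$\E[X\1_{\{T\ge t\}}]$, so it is bounded and vanishes at infinity.
Iterating the last inequality, as in \cite[Lemma 4]{LR}, we get
$y(0)\le\E[y(T_n)]\to0$, where $T_n$ is the $n$th arrival at rate
$\Lambda$. Thus $N(q_0)\le H(q_0)\le M_0=15\Delta(\Lambda)$ for every
grid. Lemma \ref{lem:basic}(ii) and the change of variable
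$\lambda=p\Lambda$ complete the proof of Theorem \ref{thm:est}.

\section{Proof of Theorem \ref{thm:char}}
It is clear that (iii) implies (i). For the other two implications we
describe $\cV$ by a norm. Given $g$, let
$h(\lambda)=(g(\lambda)-g(0))/\lambda$, extended to $0$ by continuity
when possible, and put
\[
\|g\|_*=|g(0)|+\|h\|_{[0,2]}+\sup_{a\ge1}\|g\|_{[a,2a]}.
\]
Note that $\sup|g|\le2\|g\|_*$. Below, $C$ denotes absolute
constants.

\begin{lemma}\label{lem:norm}
A function $g$ belongs to $\cV$ if and only if $\|g\|_*<\infty$. It
belongs to $\cV_c$ if and only if, in addition, $g(\infty)$ exists
and $\|g-g(\infty)\|_{[a,2a]}\to0$ as $a\to\infty$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}(i), the quantities $\|g-g(0)\|_{[a,2a]}$ and
$a\|h\|_{[a,2a]}$ are comparable, uniformly in $a>0$.

If $g\in\cV$, then $h''=\nu$ and
$h'(\lambda+)=-\nu((\lambda,\infty))=O(\lambda^{-2})$, while
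$h(\lambda)=O(\lambda^{-1})$. Hence $\|h\|_{[0,2]}<\infty$ and
$\|h\|_{[a,2a]}=O(1/a)$.

Conversely, these two bounds imply that $h$ and $h'$ vanish at
infinity. They also imply that $\nu:=h''$ is finite on $(0,2)$ and
has mass $O(a^{-2})$ on $(a,2a)$. Summing over a geometric sequence
of overlapping intervals gives the tail bound, and two integrations
give (\ref{rep}).

For $\cV_c$, apply the same argument at infinity to
$h-\kappa/\lambda=(g-g(0)-\kappa)/\lambda$, with $o$ in place of $O$.
\end{proof}

\subsection{Every profile belongs to $\cV$}
The overlapping intervals $[a,3a/2]$ and $[4a/3,2a]$ cover $[a,2a]$.
Theorem \ref{thm:est} therefore gives
\begin{equation}\label{window}
aN_{[a,2a]}(v)\le C\big(\Delta(3a/2)+\Delta(2a)\big),\qquad a>0.
\end{equation}
In particular $\|v\|_{[a,2a]}\le CK$ for all $a>0$. It remains to
control $(v-v(0))/\lambda$ near zero. On $\{t\le T\}$ we have
\[
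V^\lambda_t=V^0_t+\lambda h_t(\lambda),\qquad
h_t(\lambda):=\E_t\int_t^Te^{-r(s-t)}G_s(V_s^\lambda)\,ds.
\]
Fix a grid in $J=[0,r/12]$, and set
$n^*=\sup_t\E[\1_{\{t\le T\}}\|\cI h_t\|_J]$. This is finite because
the grid is finite. At the grid points, $G_s(V^\lambda_s)$ equals
$G_s(V^0_s+\lambda\,\cI h_s(\lambda))$. So Lemma \ref{lem:basic},
applied with $G=G_s(V_s^0+\cdot)$, gives
\[
\big\|\cI\big(G_s(V_s^{\,\cdot})\big)\big\|_J
\le|G_s(V^0_s)|+\frac r2\|\cI h_s\|_J.
\]
Since $|G_s(V_s^0)|\le X+\E_sX$, we get $n^*\le2K/r+n^*/2$. Hence
$\|h_0\|_J\le4K/r$ by Lemma \ref{lem:basic}(ii). Thus
$\|v\|_*<\infty$, and (i) implies (ii).

\subsection{Construction of a game with a given profile}\label{sec:con}
Call a game \emph{normalized} if $T$ is constant, $f=0$, and
$\tilde L\le\tilde U$ and $\tilde\xi$ take values in $[-1,1]$. We
specify such a game by its discounted payoffs, and ``value'' now
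refers to $Q^\lambda$.

Multiplying the payoffs by $c>0$ multiplies the profile by $c$. By
Brownian scaling, if $g$ is a profile with horizon $T$, then
$g(c\,\cdot)$ is a profile with horizon $cT$. Both operations
preserve $\cV$, $\cV_c$ and Assumption \ref{A2}. So it suffices to
realize a positive multiple of each $g$ on some horizon that does not
depend on $g$.

\noindent\emph{Step 1: idle intervals and mixtures.} Call the pair
$(\tilde L,\tilde U)=(-1,1)$ \emph{idle}. Since $|Q^\lambda|\le1$,
the value is a martingale while the pair is idle. We may use the
increment of $W$ over an idle interval to draw a random variable with
any given law. The value before the interval is then the average of
the values after it.

In particular, a finite or countable convex combination of profiles
of normalized games with horizon $T$ is such a profile with horizon
$T+1$. Indeed, stay idle on $[0,1]$, draw an index from $W_1$, and
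play the selected game with $W_{1+\cdot}-W_1$. Constants in $[-1,1]$
are profiles of games that are idle throughout.

\noindent\emph{Step 2: one block.} A block with parameter $t$
consists of three consecutive intervals of length $t$.
\begin{itemize}
\item The first is idle, and is used to draw
$(\varepsilon,y)\in\{-1,1\}\times[0,1]$.
\item On the second, the \emph{cutting} interval,
$(\tilde L,\tilde U)$ equals $(-1,y)$ if $\varepsilon=1$ and $(-y,1)$
if $\varepsilon=-1$.
\item On the third, the \emph{forcing} interval,
$\tilde L=\tilde U=\varepsilon$.
\end{itemize}
Suppose the value at the end of the block is a deterministic function
$w(\lambda)$, and put $z=1-e^{-\lambda t}$. Given the draw, (\ref{Q})
is an ordinary differential equation. Solved backwards over an
interval of length $t$ with constant payoffs, it maps $x$ to
$x+z\tilde G(x)$. The values at the start of the forcing and cutting
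intervals are therefore
\begin{equation}\label{block}
F=(1-z)w+\varepsilon z\qquad\text{and}\qquad
F-\varepsilon z(\varepsilon F-y)^+,
\end{equation}
respectively. Assume that, almost surely,
\begin{equation}\label{sep}
z(\lambda)+|w(\lambda)|\le y\quad\text{whenever }w(\lambda)\ne0.
\end{equation}
Then $(\varepsilon F-y)^+=(z-y)^+$ for all $\lambda$, and the value
at the start of the block is
\begin{equation}\label{out}
e^{-\lambda t}w+z\,\psi(z),\qquad
\psi(z)=\E\big[\varepsilon\big(1-(z-y)^+\big)\big].
\end{equation}

Every $\psi$ with $\|\psi\|_{[0,1]}\le1$ can be obtained here. To see
this, consider the signed measure
\[
\mu=-\psi'(0+)\,\delta_0-\psi''|_{(0,1)}
+\big(\psi(0)+\psi'(1-)\big)\delta_1.
\]
It has total variation at most $1$, and
$\psi(z)=\int(1-(z-y)^+)\,\mu(dy)$. Give $(\varepsilon,y)$ the law
$\delta_1\otimes\mu^++\delta_{-1}\otimes\mu^-$, with any remaining
mass split equally between $(1,1)$ and $(-1,1)$. Then $y$ lies in the
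support of $\psi$ or equals $1$.

\noindent\emph{Step 3: dyadic decomposition.} Let $g\in\cV$ with
$g(0)=0$. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$
and $\chi=0$ on $[2,\infty)$. Put $t_j=2^{-j}$,
$z_j=1-e^{-\lambda t_j}$, and
\[
g_0=\chi g,\qquad
g_j=\big(\chi(\lambda t_j)-\chi(2\lambda t_j)\big)g\quad(j\ge1).
\]
Then $g=\sum_jg_j$. Define $\psi_j$ on $[0,1]$ by
\[
z_j\,\psi_j(z_j)=e^{\lambda t_j/7}g_j(\lambda),
\]
and by continuity at the endpoints. Each $\psi_j$ vanishes on
$[1-e^{-2},1]$. For $j\ge1$ it also vanishes on $[0,1-e^{-1/2}]$, and
$1-e^{-1/2}>0.39$.

For $j\ge1$, the function $\psi_j$ arises from $g(2^j\,\cdot)$ on
$[1/2,2]$ by multiplication with a fixed smooth function and a fixed
smooth change of variable. In the same way, $\psi_0$ arises from
$g/\lambda$ on $[0,2]$. Hence $\|\psi_j\|_{[0,1]}\le C\|g\|_*$ for
all $j$. So there is a constant $c_0>0$ such that $\|g\|_*\le c_0$
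implies
\[
\|\psi_j\|_{[0,1]}\le1\ \text{ for all }j,\qquad
e^{2/7}\sup|g|\le\tfrac18.
\]

\noindent\emph{Step 4: concatenation.} Assume $\|g\|_*\le c_0$, and
fix $i\in\{0,1,2\}$. Let block $j$ have parameter $t_j$ and function
$\psi_j$. Take $T=4$ and $\tilde\xi=0$. Going backwards from $T$,
place the blocks $j=i,i+3,i+6,\dots$ next to each other. Their total
length is at most $24/7$, and the game is idle before their
accumulation point. We claim that the value at the start of block $j$
is
\begin{equation}\label{wj}
w_j=e^{\lambda t_j/7}\,(g_i+g_{i+3}+\dots+g_j).
\end{equation}

For $j=i$, this is (\ref{out}) with $w=w_{i-3}:=0$. Let $j\ge i+3$,
and suppose the claim holds for $j-3$. Then $w_{j-3}$ vanishes for
$\lambda\ge2^{j-2}$, and $|w_{j-3}|\le1/8$. For $\lambda\le2^{j-2}$
we have $z_j\le1/4$. Since $y>0.39>3/8$, condition (\ref{sep}) holds.
Now (\ref{out}) gives (\ref{wj}), because $t_{j-3}/7-t_j=t_j/7$.

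Let $j\to\infty$. Since $Q^\lambda$ is continuous in time, this game
has the profile
\[
g^{(i)}=g_i+g_{i+3}+g_{i+6}+\cdots.
\]
We have $g^{(0)}+g^{(1)}+g^{(2)}=g$. Mixing three such games with a
constant therefore realizes a positive multiple of any element of
$\cV$ on the horizon $5$. Thus (ii) implies (iii), and Theorem
\ref{thm:char} is proved.

\section{Continuous payoffs and asymptotics as $\lambda\to\infty$}
This section proves Theorem \ref{thm:cont}. Again, it is clear that
(iii) implies (i).

\subsection{Asymptotics}
Let $\omega(\eta)$ be the largest oscillation of $\tilde L$ or
$\tilde U$ over subintervals of $[0,T]$ of length at most $\eta$. Put
$\omega_\lambda=\int_0^\infty e^{-s}\omega(s/\lambda)\,ds\le2X$.
Under Assumptions \ref{A1} and \ref{A2}, $\omega_\lambda$ decreases
to $0$ almost surely and in $L^2$.

The convergence of $v$ in the next result is known; see
\cite[Proposition 4.1]{LS}, where the limit is identified with the
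value of the standard game. We include a short direct argument.

\begin{proposition}\label{prop:limit}
Under Assumptions \ref{A1} and \ref{A2},
$\Delta(\lambda)\le2\,\E[\omega_\lambda^2]^{1/2}$, the limit
$v(\infty)$ exists, and $v\in\cV_c$.
\end{proposition}
\begin{proof}
Let $M_t=\E_t\omega_\lambda$. By (\ref{unif}) with $\Lambda=\lambda$,
\[
Q^\lambda_t\ge\E_t\int_t^\infty\lambda e^{-\lambda(s-t)}
\tilde L_{s\wedge T}\,ds\ge\tilde L_t-M_t.
\]
Similarly, $Q^\lambda_t\le\tilde U_t+M_t$. Doob's inequality gives
the bound on $\Delta$.

For $\lambda'\ge\lambda$, the process $Q^{\lambda'}$ obeys the same
two bounds. Let $\rho\le T$ be the first time at which
$Q^\lambda-Q^{\lambda'}\le M$. Before $\rho$ we have
$Q^\lambda>\tilde L$ and $Q^{\lambda'}<\tilde U$, so
$\tilde G(Q^\lambda)\le0\le\tilde G(Q^{\lambda'})$. By (\ref{Q}),
$Q^\lambda-Q^{\lambda'}$ stopped at $\rho$ is a uniformly integrable
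submartingale. Hence
$v(\lambda)-v(\lambda')\le\E M_\rho=\E\omega_\lambda$. Exchanging the
two processes gives the same bound for $v(\lambda')-v(\lambda)$, so
$v(\infty)$ exists. Finally, (\ref{window}) and Lemma \ref{lem:norm}
show that $v\in\cV_c$.
\end{proof}

\subsection{Construction with continuous payoffs}
Smoothing the payoffs of section \ref{sec:con} moves the kinks of the
profile, and moving a kink is not a small change in $\|\cdot\|_*$. We
shall therefore adjust the cutting levels so that the kinks stay in
place. The remaining error is then removed by a countable mixture.

Call a normalized game \emph{regular} if it satisfies Assumption
\ref{A2} and $(\tilde L_0,\tilde U_0)$ is idle. Mixtures of regular
games are regular. The horizon of a regular game can be enlarged by
an initial idle interval. Put
$\cV_0=\{g\in\cV_c:g(0)=g(\infty)=0\}$.

\begin{lemma}\label{lem:ramp}
Consider a time interval of length $\eta$ with deterministic payoffs
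and a deterministic value $w$ at its end. Let $w^*$ be the value at
its start, and let $c=\sup_s|\tilde G_s(0)|$ over the interval. For
$J=[a,b]$,
\[
\|w^*\|_J\le e^{6b\eta}(\|w\|_J+c),\qquad
\Big\|\frac{w^*-w}\lambda\Big\|_J\le2\eta e^{6b\eta}(\|w\|_J+c).
\]
\end{lemma}
\begin{proof}
In reversed time, the value solves
$x_s=w+\lambda\int_0^s\tilde G_u(x_u)\,du$. By Lemma \ref{lem:basic},
$\|\tilde G_u(x)\|_J\le2(\|x\|_J+c)$ and
$\|\lambda\tilde G_u(x)\|_J\le6b(\|x\|_J+c)$. By induction, the
Picard iterates satisfy $\|x_s\|_J+c\le e^{6bs}(\|w\|_J+c)$. So does
their pointwise limit, and both bounds follow.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $g\in\cV_0$ vanish for large $\lambda$, with $\|g\|_*\le c_0$.
Then each $g^{(i)}$ is a $\|\cdot\|_*$-limit of profiles
$v_\eta\in\cV_0$ of regular games with horizon $5$.
\end{lemma}
\begin{proof}
Choose $n\ge0$ with $n\equiv i\pmod 3$ such that $g_j=0$ for $j>n$.
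In Step 4 of section \ref{sec:con}, keep only the blocks $j\le n$.
Precede them by a \emph{damping} interval of length $t^*=t_n/7$, on
which $\tilde L=\tilde U=0$. By (\ref{wj}), this \emph{reference
game} has the profile $g^{(i)}$.

\noindent\emph{Step 1: the modified game.} Before and after each
cutting, forcing and damping interval, insert a ramp of length
$\eta$. On a ramp, $(\tilde L,\tilde U)$ moves linearly between the
idle pair and the pair used on that interval.

The cutting levels are changed as follows, working backwards in time.
A draw with $y=1$ is left unchanged, so that its cutting interval is
idle. If $y<1$ in block $j$, let $k\in[0,2^{j+1}]$ solve $z_j(k)=y$.
Let $\hat F$ be the value at the idle instant between the cutting and
forcing intervals. Given $\varepsilon$, it is a deterministic
function that has already been defined. Replace $y$ by
\[
y'=\varepsilon\hat F(k)\in[-1,1].
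\]
On the cutting interval and its two ramps, $[\tilde L,\tilde U]$ then
contains $\hat F(k)$. So the value at $\lambda=k$ remains equal to
$\hat F(k)$ there.

For small $\eta$, an initial idle interval completes this to a
regular game with horizon $5$. Call its profile $v_\eta$.

\noindent\emph{Step 2: bounded intensities.} Fix
$\Lambda\ge2^{n+2}$. All values in both games vanish at $\lambda=0$.
Write $[w]=\|w/\lambda\|_{[0,\Lambda]}$, so that
$\|w\|_{[0,\Lambda]}\le3\Lambda[w]$. By (\ref{block})--(\ref{wj}),
the reference values at the endpoints of the intervals are bounded in
$[\,\cdot\,]$, uniformly in the draws.

We show by backward induction that the corresponding values of the
two games differ by $O(\eta)$ in $[\,\cdot\,]$, uniformly in the
draws. The constants may depend on $g$ and $\Lambda$. A ramp adds
$O(\eta)$ to the difference, by Lemma \ref{lem:ramp}. A forcing or
damping interval multiplies the difference by a fixed exponential.
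Averaging over a draw preserves a uniform bound. It remains to treat
a cutting interval with $y<1$.

Let $F^0=(1-z_j)w_{j-3}+\varepsilon z_j$ and $F$ be the values at its
end in the reference and modified games. We know that
$[F-F^0]=O(\eta)$ and $\varepsilon F(k)=y'$. Put $a_0=0$, and
$a_j=2^{j-2}$ for $j\ge1$. The interval $[a_j,\Lambda]$ contains $k$,
and on it $\varepsilon F^0=z_j$ has derivative at least
$t_je^{-\Lambda t_j}$. If $j\ge1$, we also have
$\varepsilon F^0\le3/8$ on $[0,a_j]$ and $\varepsilon F^0(k)=y>0.39$.
Both $F-F^0$ and its derivative are uniformly $O(\eta)$ on
$[0,\Lambda]$. Hence, for small $\eta$ and all draws,
$\varepsilon(F(\lambda)-F(k))$ has the sign of $\lambda-k$ on
$[0,\Lambda]$. The same is true of $F^0$.

By (\ref{block}), the cutting interval therefore acts in both games
by the same linear map,
\[
P_kF=F-z_j\,\big(F-F(k)\big)\1_{\{\lambda>k\}}.
\]
By (\ref{tv}) and Lemma \ref{lem:basic}(i),
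$[P_kw]\le[w]+2[z_j]\,\|w\|_{[0,\Lambda]}$ for every $w$, uniformly
in $k$. This closes the induction. Thus $[v_\eta-g^{(i)}]\to0$ as
$\eta\to0$, for every large $\Lambda$.

\noindent\emph{Step 3: large intensities.} Let $w$ be the value of
the modified game at the end of the damping interval. It is the
profile of a normalized game, for which $\Delta\le2$. So
$\|w\|_{[a,2a]}\le C$ by (\ref{window}). The damping interval
multiplies $w$ by $e^{-\lambda t^*}$, whose norm on $[a,2a]$ is
$(1+4at^*)e^{-at^*}$. On the ramp before it, $[\tilde L,\tilde U]$
contains $0$, so Lemma \ref{lem:ramp} applies with $c=0$. For
$\eta\le t^*/24$, we obtain
\[
\|v_\eta\|_{[a,2a]}\le C(1+4at^*)\,e^{12a\eta-at^*}
\le C(1+4at^*)\,e^{-at^*/2}.
\]
The right side tends to $0$ as $a\to\infty$ and does not depend on
$\eta$. Since $g^{(i)}$ vanishes for large $\lambda$, this bound and
Step 2 give $v_\eta\in\cV_0$ and $\|v_\eta-g^{(i)}\|_*\to0$.
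\end{proof}

We can now finish the proof of Theorem \ref{thm:cont}. Let
$\mathcal P$ be the set of those profiles of regular games with
horizon $6$ that lie in $\cV_0$. For $g\in\cV_0$, Lemmas
\ref{lem:basic}(i) and \ref{lem:norm} show that
$\chi(\cdot/\Lambda)g\to g$ in $\|\cdot\|_*$ as $\Lambda\to\infty$.
By Lemma \ref{lem:approx} and an equal mixture over $i=0,1,2$, the
closure of $\mathcal P$ therefore contains the ball of radius $c_0/4$
in $\cV_0$.

Next we use the iteration from the proof of the open mapping theorem.
Let $g\in\cV_0$ with $\|g\|_*\le c_0/8$, and put $u_1=2g$. Given
$u_m\in\cV_0$ with $\|u_m\|_*\le c_0/4$, choose $v_m\in\mathcal P$
with $\|u_m-v_m\|_*\le c_0/8$, and put $u_{m+1}=2(u_m-v_m)$. Then
\[
g=\sum_{m\ge1}2^{-m}v_m.
\]
This is a convex combination, so $g$ is exactly the profile of a
regular game with horizon $7$.

It remains to allow arbitrary values at $0$ and $\infty$. Consider
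the deterministic regular game with $\tilde U=1$ and $\tilde\xi=0$ in
which $\tilde L$ rises from $-1$ to $1$, stays there, and returns to
$-1$, each in one unit of time. Its profile $\beta$ satisfies
$\beta(0)=0$ and $1-e^{-\lambda}\le\beta\le1$, and it lies in $\cV_c$
by Proposition \ref{prop:limit}. The regular game with payoffs
$(-\tilde U,-\tilde L,0)$ has the profile $-\beta$. For any
$g\in\cV_c$,
\[
g-g(0)-\big(g(\infty)-g(0)\big)\beta\in\cV_0.
\]
One more mixture thus realizes a positive multiple of $g$ by a
regular game with horizon $8$. After the rescaling described in
section \ref{sec:con}, this shows that (ii) implies (iii).
Proposition \ref{prop:limit} shows that (i) implies (ii), and Theorem
\ref{thm:cont} is proved.

\end{document}
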